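\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Resolvent-free Tikhonov regularization for comonotone operators without a potential: a fractional Newton-like correction and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the minimum norm zero of an $L$-Lipschitz, $\rho$-comonotone operator on a Hilbert space, $\rho<0$, from values of the operator alone. Suppose that the operator differs from an unknown gradient or saddle gradient field by an $\ell$-Lipschitz map. We prove that, in infinite dimension, a deterministic method with a uniform residual rate exists if and only if $|\rho|\min\{L,2\ell\}<1$. Throughout this range, an explicit Tikhonov scheme converges strongly to the minimum norm zero, with residual $O(1/N)$ after $N$ evaluations. The main tool is an iteration with a Newton-like correction of fractional order. It inverts, at a dimension-free linear rate, every Lipschitz map that is strongly monotone relative to the Lipschitz gradient of an unknown, possibly nonconvex function. A lower bound for deterministic methods shows that the exponent of the condition number in its cost is optimal within a factor of two.
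\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. We consider the equation
\begin{equation}\label{prob}
\cA x=0,
\end{equation}
where $\cA:\cH\to\cH$ is $L$-Lipschitz and $\rho$-comonotone with $\rho<0$ (Definition \ref{def:com}), and the solution set $\zer\cA$ is nonempty. Our goal is the solution $x^*$ of minimum norm.

A vanishing Tikhonov term is the usual way to select $x^*$. For a maximally monotone operator, Cominetti et al.\ \cite{CPS} studied the flow
\[
-\dot x(t)\in\cA x(t)+\epsilon(t)x(t).
\]
Attouch et al.\ \cite{ABCR} obtained strong convergence in convex minimization for an inertial system with damping proportional to $\sqrt{\epsilon(t)}$. Bo\c t et al.\ \cite{BCL} treated monotone inclusions with the help of a Newton-like correction. Tan, Hu and Fang \cite{THF} reached maximally comonotone operators. Under conditions on the parameters, they proved strong convergence to $x^*$ for
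\begin{equation}\label{THF}
\ddot x+\delta\sqrt{\epsilon}\,\dot x+\frac1{\gamma\sqrt\epsilon}\frac{d}{dt}\big(\cA_\eta x+\epsilon x\big)+\cA_\eta x+\epsilon x=0,
\end{equation}
where $\cA_\eta$ is the Yosida regularization of $\cA$. Since $\cA_\eta$ is cocoercive for $\eta>|\rho|$, the nonmonotone part of the problem lies in the evaluation of $\cA_\eta$, that is, in the resolvent equation
\begin{equation}\label{res}
y+\eta\cA y=\xi .
\end{equation}
This equation need not be monotone when $\eta L>1$. One may therefore ask when \eqref{prob} can be solved from values of $\cA$ alone, at a cost that does not depend on the dimension.

Lee and Kim \cite{LK} obtained the residual rate $O(1/N)$ for $|\rho|L<1/2$. Alacaoglu et al.\ \cite{AKW} extended it, up to logarithms, to $|\rho|L<1$, and recalled the conjecture that first-order methods can go no further. The test problem of \cite{THF} already has $|\rho|L=1$. In another direction, Su et al.\ \cite{SZZ} found stationary points of uniformly nondegenerate nonconvex functions, whose gradients are bi-Lipschitz, with a dimension-free number of queries. Their method descends a merit function built from two Moreau envelopes, so it relies on an exact potential. Lee et al.\ \cite{LRY} exploited a decomposition into a gradient and a remainder, for strongly monotone problems with an oracle for each part.

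In this paper we assume neither monotonicity, nor a potential, nor access to a decomposition. Our inner iteration is a discrete version of the system
\begin{equation}\label{model}
\dot x+F(x+w)-F(x)=0,\qquad w=s\Big(\frac d{dt}+\lambda\Big)^{\gamma}F(x+w),
\end{equation}
in which the Newton-like correction has a fractional order $\gamma\in[0,1)$. We analyze only the discrete version, and prove the following.
\begin{itemize}
\item[(a)] Let $F$ be bi-Lipschitz with condition number $\kappa$. Suppose that the increments of some gradient field approximate those of $F$ with relative error at most $\sin\vartheta$, where $0\le\vartheta<\pi/2$. Put $p=\pi/(\pi-2\vartheta)$. Then $O_\vartheta(\kappa^{2p}\ln(2\kappa/\varepsilon))$ values of $F$ reduce $\|Fx\|$ by a factor $\varepsilon$ (Theorem \ref{thm:inner}). In infinite dimension, every deterministic method needs at least $(\kappa^p-1)\ln(1/\varepsilon)$ values in the worst case (Theorem \ref{thm:lower}).
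\item[(b)] Let $\cA$ differ from a gradient or saddle gradient field by an $\ell$-Lipschitz map. If
\begin{equation}\label{threshold}
|\rho|\min\{L,2\ell\}<1,
\end{equation}
then an explicit Tikhonov scheme converges strongly to $x^*$, with residual $O(1/N)$ after $N$ values of $\cA$. If \eqref{threshold} fails and $\dim\cH=\infty$, no deterministic method can guarantee any decrease of the residual (Theorem \ref{thm:threshold}).
\end{itemize}
Thus $L$ may be arbitrarily large, provided that the nonpotential part is smaller than $1/(2|\rho|)$, and this constant is exact. For $\ell=0$, equation \eqref{res} reduces to a bi-Lipschitz gradient equation, as in \cite{SZZ}. The contribution here is the case without a potential. Our operators are single-valued and everywhere defined, and we count evaluations only. The gap between the exponents $p$ and $2p$ remains open.

Several ingredients are borrowed. The difference $F(x+sFx)-Fx$ appears in \cite{Az,SA} as a substitute for the direction of consensus optimization \cite{MNG}. Example \ref{ex} shows that it does not suffice here. Lemma \ref{lem:key} is a multiplier inequality in the spirit of Zames and Falb \cite{ZF}, and rests on the contraction property of Dirichlet forms \cite{BD}. The outer loop is Halpern's iteration \cite{Hal}, analyzed as in \cite{SS,Xu}, with relative errors in the spirit of \cite{SoSv}. The lower bounds combine the resisting oracle of Nemirovski \cite{Nem} with the potential theory of matrix iterations \cite{DTT}.

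Section \ref{S2} collects definitions and auxiliary facts. Section \ref{S3} introduces the fractional iteration and proves that it solves $Fx=0$. Section \ref{S4} establishes the strong convergence of the Tikhonov scheme, and Section \ref{S5} develops the lower bounds. The threshold \eqref{threshold} is derived in Section \ref{S6} and illustrated in Section \ref{S7}.

\section{Preliminaries}\label{S2}

\begin{definition}[See \cite{BMW}]\label{def:com}
An operator $\cA:\cH\to\cH$ is \emph{$\rho$-comonotone} if
\[
\ip{\cA x-\cA y}{x-y}\ge\rho\|\cA x-\cA y\|^2\qquad\forall x,y\in\cH .
\]
It is \emph{maximally} $\rho$-comonotone if, in addition, no pair $(x,u)$ outside its graph satisfies $\ip{u-\cA y}{x-y}\ge\rho\|u-\cA y\|^2$ for all $y$.
\end{definition}

\begin{definition}\label{def:G}
Let $\kappa\ge1$ and $0\le\vartheta<\pi/2$. A map $F:\cH\to\cH$ belongs to $\cG(\kappa,\vartheta)$ if there is a Fr\'echet differentiable $f:\cH\to\mathbb R$ such that, for all $x,y\in\cH$,
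\begin{gather}
\kappa^{-1}\|x-y\|\le\|Fx-Fy\|\le\|x-y\|,\label{bilip}\\
\|(Fx-Fy)-(\nabla f(x)-\nabla f(y))\|\le\sin\vartheta\,\|Fx-Fy\|.\label{angle}
\end{gather}
\end{definition}

The function $f$ need not be convex, and no method below has access to it. The class is invariant under adding a constant vector to $F$. Up to scaling, its members are the maps that are strongly monotone relative to a gradient.

\begin{proposition}\label{prop:rel}
Let $F$ be $\Lambda$-Lipschitz. Suppose that $\mu>0$ and a function $g$ with $1$-Lipschitz gradient satisfy
\begin{equation}\label{rel}
\ip{Fx-Fy}{\nabla g(x)-\nabla g(y)}\ge\mu\|x-y\|^2\qquad\forall x,y\in\cH .
\end{equation}
Then $F/\Lambda\in\cG(\Lambda/\mu,\arccos(\mu/\Lambda))$. Conversely, every $F\in\cG(\kappa,\vartheta)$ satisfies \eqref{rel} for some such $\mu$ and $g$.
\end{proposition}

\begin{proof}
By \eqref{rel}, $\|Fx-Fy\|\ge\mu\|x-y\|$ and
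\[
\|Fx-Fy-\mu(\nabla g(x)-\nabla g(y))\|^2\le\|Fx-Fy\|^2-\mu^2\|x-y\|^2\le\Big(1-\frac{\mu^2}{\Lambda^2}\Big)\|Fx-Fy\|^2 .
\]
Take $f=\mu g/\Lambda$. For the converse, take $g=f/2$ and $\mu=(1-\sin\vartheta)/(2\kappa^2)$.
\end{proof}

\begin{remark}
Condition \eqref{rel} covers strongly monotone maps, bi-Lipschitz gradients, and maps that are strongly monotone in an unknown indefinite metric. By the inertia theorem \cite{OS}, it also covers every matrix with no eigenvalue on the imaginary axis.
\end{remark}

\begin{lemma}\label{lem:factor}
Let $F\in\cG(\kappa,\vartheta)$ and $c=1-\sin\vartheta$. After adding a linear function to $f$, we have $\nabla f=P\circ F$, where $P=Id-R$ and $R:\cH\to\cH$ is $\sin\vartheta$-Lipschitz with $R(0)=0$. The map $P$ is bijective, $2$-Lipschitz and $c$-strongly monotone.
\end{lemma}

\begin{proof}
By \eqref{angle}, the formula $R_0(Fx)=Fx-\nabla f(x)$ defines a $\sin\vartheta$-Lipschitz map on $F(\cH)$. By the Kirszbraun--Valentine theorem \cite{Val}, it extends to $\cH$ with the same Lipschitz constant. Put $R=R_0-R_0(0)$ and add $\ip{R_0(0)}{\cdot}$ to $f$. The properties of $P$ hold because $R$ is a strict contraction.
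\end{proof}

Fix $\lambda\in(0,1)$, $q=1-\lambda$ and $\gamma\in[0,1)$. Sequences $a=(a_k)_{k\ge0}$ in $\cH$ are extended by zero to $k<0$. We write
\[
\Delta a_k=a_k-a_{k-1},\qquad (Da)_k=a_k-qa_{k-1},\qquad (D^\gamma a)_k=\sum_{j=0}^k\binom\gamma j(-q)^ja_{k-j},
\]
and $\|a\|_N^2=\sum_{k=0}^Nq^{-k}\|a_k\|^2$. The operators $\Delta$ and $D^\gamma$ commute. Recall that $\sum_{j\ge1}|\binom\gamma j|\le1$.

\begin{lemma}\label{lem:filter}
For every sequence $a$ and every $N$,
\[
\|D^\gamma a\|_N\le2\|a\|_N\qquad\text{and}\qquad\|a\|_N\le2\lambda^{-\gamma}\|D^\gamma a\|_N .
\]
\end{lemma}

\begin{proof}
A delay by $j$ steps has norm at most $q^{-j/2}$ for $\|\cdot\|_N$, which gives the first bound. The inverse of $D^\gamma$ is convolution with the Taylor coefficients of $(1-q\zeta)^{-\gamma}$, which are nonnegative. Its norm is thus at most $(1-\sqrt q)^{-\gamma}\le(2/\lambda)^\gamma$.
\end{proof}

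\begin{lemma}[See {\cite[Lemma 2.5]{Xu}}]\label{lem:xu}
Let $E_n\ge0$ satisfy $E_{n+1}\le(1-\epsilon_n)E_n+\epsilon_n\tau_n$, where $\epsilon_n\in[0,1]$, $\sum\epsilon_n=\infty$ and $\limsup\tau_n\le0$. Then $E_n\to0$.
\end{lemma}

\section{Existence, uniqueness and computation of solutions}\label{S3}

In this section $F\in\cG(\kappa,\vartheta)$, and $f,R,P,c$ are as in Lemma \ref{lem:factor}. We set
\begin{equation}\label{par}
\gamma=\frac{2\vartheta}\pi,\qquad p=\frac1{1-\gamma},\qquad s=\frac c{16},\qquad\lambda=\Big(\frac{s^2}\kappa\Big)^{2p},\qquad q=1-\lambda ,
\end{equation}
so that $\lambda\le\lambda^{1-\gamma}=s^4/\kappa^2$. Starting from $x_0\in\cH$ and $w_0=0$, we iterate
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
y_k&=x_k+w_k,\qquad u_k=Fy_k,\\
x_{k+1}&=x_k-s\,(u_k-Fx_k),\\
w_{k+1}&=s\,(D^\gamma u)_k .
\end{aligned}\right.
\end{equation}
Each step uses two values of $F$ and the stored vectors $u_j$.

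The order $\gamma$ is dictated by the next lemma. It says that $D^\gamma$ compensates for the unknown map $P$ that separates $F$ from a gradient.

\begin{lemma}\label{lem:key}
Let $(u_k)$ be any sequence in $\cH$, and put $b_k=Pu_k$ and $z=D^\gamma u$. Then, for every $N\ge0$,
\[
\Sigma_N:=\sum_{k=0}^Nq^{-k}\ip{(Db)_k}{z_k}\ge0 .
\]
\end{lemma}

\begin{proof}
The sum depends only on $u_0,\dots,u_N$. We may therefore redefine $u_k=P^{-1}(q^{k-N}b_N)$ for $k>N$. Then $(Db)_k=0$ for $k>N$, so $\Sigma_N$ equals the sum over all $k$. Moreover, $\sum_kq^{-k}\|u_k\|^2<\infty$.

Put $r_k=Ru_k$. In the complexification of $\cH$, define
\[
\hat a(\omega)=\sum_kq^{-k/2}a_ke^{-ik\omega},\qquad\phi(\omega)=1-\sqrt q\,e^{-i\omega},\qquad[a]^2=\frac1{2\pi}\int_{-\pi}^\pi|\phi|^{1+\gamma}\|\hat a\|^2d\omega .
\]
The operators $D$ and $D^\gamma$ multiply $\hat a$ by $\phi$ and $\phi^\gamma$. Since $|\arg\phi|<\pi/2$, we have $\cos((1-\gamma)\arg\phi)\ge\sin\vartheta$. Parseval's identity and the Cauchy--Schwarz inequality give
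\[
\Sigma_N=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\ip{\phi(\hat u-\hat r)}{\phi^\gamma\hat u}\,d\omega\ge\sin\vartheta\,[u]^2-[r][u].
\]
It remains to prove that $[r]\le\sin\vartheta\,[u]$.

Write $\sqrt q=e^{-\tau}$, so that $|\phi|^2=2e^{-\tau}(\cosh\tau-\cos\omega)$. As $0<(1+\gamma)/2<1$, the binomial series gives
\[
(1-t)^{(1+\gamma)/2}=\sum_{n\ge1}c_n(1-t^n)\quad(|t|\le1),\qquad c_n\ge0 .
\]
Taking $t=\cos\omega/\cosh\tau$, we see that $|\phi|^{1+\gamma}$ is a nonnegative combination of the functions
\[
\cosh^n\tau-\cos^n\omega=2^{-n}\sum_{l=0}^n\binom nl\big(\cosh((n-2l)\tau)-\cos((n-2l)\omega)\big).
\]
Now $2(\cosh j\tau-\cos j\omega)=q^{j/2}|1-q^{-j/2}e^{-ij\omega}|^2$, and $(1-q^{-j/2}e^{-ij\omega})\hat a$ is the transform of $(a_k-a_{k-j})_k$. By Tonelli's theorem there are $\mu_j\ge0$, independent of $a$, such that
\[
[a]^2=\sum_{j\ge1}\mu_j\sum_{k\ge0}q^{-k}\|a_k-a_{k-j}\|^2 .
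\]
Since $R(0)=0$, the bound $\|r_k-r_{k-j}\|\le\sin\vartheta\,\|u_k-u_{k-j}\|$ holds for all $k$ and $j$. This proves the claim.
\end{proof}

The same inequality, applied one step further, controls the last term of $z$.

\begin{lemma}\label{lem:term}
In the setting of Lemma \ref{lem:key}, put $Z=q^{-N/2}\|z_N\|$ and $\Theta=\|\Delta u\|_N+\frac{2\lambda}c\|u\|_N$. Then
\[
\Sigma_N\ge2sZ^2-4s\Theta^2 .
\]
\end{lemma}

\begin{proof}
Redefine $u_{N+1}=P^{-1}(qb_N-4sz_N)$, so that $(Db)_{N+1}=-4sz_N$. Since $P^{-1}$ is $1/c$-Lipschitz and $c=16s$,
\[
\|\Delta u_{N+1}\|\le\frac{2\lambda}c\|u_N\|+\frac14\|z_N\| .
\]
In $\Delta z_{N+1}=(D^\gamma\Delta u)_{N+1}$, the terms with $j\ge1$ have total norm at most
\[
\max_{k\le N}q^{N+1-k}\|\Delta u_k\|\le q^{N/2}\|\Delta u\|_N .
\]
Hence $\|\Delta z_{N+1}\|\le q^{N/2}(Z/4+\Theta)$, and
\[
q^{-N}\ip{z_N}{z_{N+1}}\ge\tfrac34Z^2-Z\Theta\ge\tfrac12Z^2-\Theta^2 .
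\]
Lemma \ref{lem:key}, used for $N$ and for $N+1$, gives $\Sigma_N\ge q\Sigma_N\ge4s\,q^{-N}\ip{z_N}{z_{N+1}}$.
\end{proof}

\begin{theorem}\label{thm:inner}
Every $F\in\cG(\kappa,\vartheta)$ is a bijection of $\cH$. With the parameters \eqref{par}, the iteration \eqref{scheme} satisfies
\begin{equation}\label{rate}
\|Fy_N\|\le\lambda^{-1}(1-\lambda)^{N/2}\|Fx_0\|\qquad\forall N\ge0,
\end{equation}
and $y_N$ converges to the unique zero of $F$.
\end{theorem}

\begin{proof}
The case $N=0$ is trivial, so fix $N\ge1$. Put
\[
v_k=Fy_k-Fx_k,\qquad b_k=Pu_k=\nabla f(y_k),\qquad z=D^\gamma u .
\]
Then $w_k=sz_{k-1}$, and $\|w_k\|\le\kappa\|v_k\|$ by \eqref{bilip}. Define
\[
V^2=\sum_{k=1}^Nq^{-k}\|v_{k-1}\|^2,\qquad Y^2=\sum_{k=1}^Nq^{-k}\|\Delta y_k\|^2,\qquad U=\|\Delta u\|_N,\qquad G=\|u_0\|+sV .
\]
We use $s\le1/16$, $q^{-1/2}\le3/2$ and $\|\Delta z\|_N\le2U$ throughout.

\emph{Step 1: bounds in terms of $G$.} For $k\ge1$ we have $\Delta y_k=-sv_{k-1}+s\Delta z_{k-1}$ and $\|\Delta u_k\|\le\|\Delta y_k\|$. Hence $Y\le sV+3sU$ and $U\le\|u_0\|+Y$, so that
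\begin{equation}\label{UY}
U\le2G,\qquad Y\le2G .
\end{equation}
Next, $z_k=w_{k-1}/s+\Delta z_{k-1}+\Delta z_k$ gives $\|z\|_N\le\kappa V/s+5U$. Together with Lemma \ref{lem:filter} and $\lambda^{1-\gamma}=s^4/\kappa^2$, this yields
\begin{equation}\label{zu}
\|z\|_N\le\frac{2\kappa}{s^2}\,G,\qquad\lambda\|u\|_N\le\frac{4s^2}\kappa\,G .
\end{equation}
In particular, $\Theta\le3G$ in Lemma \ref{lem:term}.

\emph{Step 2: an energy inequality.} Consider
\[
\Psi_k=f(y_k)-f(x_k)-\ip{b_k}{w_k}.
\]
Since $\nabla f$ is $2$-Lipschitz, $|\Psi_k|\le\|w_k\|^2$. For $k\ge1$, expanding $f$ at $y_{k-1}$ and at $x_{k-1}$ gives
\[
\Psi_k-\Psi_{k-1}\le\ip{\nabla f(y_{k-1})-\nabla f(x_{k-1})}{\Delta x_k}-\ip{\Delta b_k}{w_k}+\|\Delta y_k\|^2+\|\Delta x_k\|^2 .
\]
Here $\Delta x_k=-sv_{k-1}$, so the strong monotonicity of $P$ bounds the first term by $-16s^2\|v_{k-1}\|^2$. For the second term we use
\[
-\ip{\Delta b_k}{w_k}=-s\ip{(Db)_k}{z_k}+s\lambda\ip{b_{k-1}}{z_k}+s\ip{\Delta b_k}{\Delta z_k}.
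\]
This identity also holds for $k=0$, where both sides vanish. Finally, summation by parts gives
\[
\sum_{k=1}^Nq^{-k}(\Psi_k-\Psi_{k-1})=q^{-N}\Psi_N-\lambda\sum_{k=1}^Nq^{-k}\Psi_{k-1}\ge-q^{-N}\|w_N\|^2-\lambda\kappa^2V^2 .
\]
Combining these relations with $\|b_k\|\le2\|u_k\|$ and $\|\Delta b_k\|\le2\|\Delta u_k\|$, we obtain
\begin{equation}\label{energy}
16s^2V^2\le Y^2+s^2V^2+\lambda\kappa^2V^2+3s\lambda\|u\|_N\|z\|_N+4sU^2+\big(q^{-N}\|w_N\|^2-s\Sigma_N\big).
\end{equation}

\emph{Step 3: conclusion.} Since $w_N=s(z_N-\Delta z_N)$, Lemma \ref{lem:term} bounds the last bracket by
\[
2s^2Z^2+8s^2U^2-2s^2Z^2+4s^2\Theta^2\le68s^2G^2 .
\]
Inserting \eqref{UY} and \eqref{zu} in the other terms of \eqref{energy}, we get
\[
16s^2V^2\le(4+1+s^2+24s+16s+68s^2)\,G^2\le8G^2 .
\]
Thus $sV\le G/\sqrt2$, and therefore $G\le4\|u_0\|$. By \eqref{zu},
\[
\|u_N\|\le q^{N/2}\|u\|_N\le\lambda^{-1}q^{N/2}\|u_0\|,
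\]
which is \eqref{rate}. By \eqref{bilip}, $(y_k)$ is a Cauchy sequence, and its limit is the only zero of $F$. Applying this to $F-\xi$ for each $\xi\in\cH$ shows that $F$ is bijective.
\end{proof}

\section{Convergence analysis}\label{S4}

From now on, $S$ is a known self-adjoint linear operator with $S^2=Id$. The choice $S=Id$ corresponds to gradient fields, and $S=\operatorname{diag}(Id,-Id)$ to saddle gradient fields. We work under the hypothesis
\[
(H)\quad\begin{cases}
\cA:\cH\to\cH\text{ is $L$-Lipschitz and $\rho$-comonotone, }\rho<0,\ \zer\cA\ne\emptyset;\\
\eta>|\rho|,\quad\beta=\rho+\eta,\quad\Lambda=1+\eta L;\\
\Lambda^{-1}S(Id+\eta\cA)\in\cG(\kappa,\vartheta).
\end{cases}
\]

\begin{proposition}\label{prop:max}
Under $(H)$, the operator $\cA$ is maximally $\rho$-comonotone. The map $\cA_\eta=\cA\circ(Id+\eta\cA)^{-1}$ is everywhere defined and $\beta$-cocoercive, and $\zer\cA=\zer\cA_\eta$ is closed and convex.
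\end{proposition}

\begin{proof}
By Theorem \ref{thm:inner}, $Id+\eta\cA$ is bijective. Comonotonicity reads
\begin{equation}\label{coco}
\ip{\cA x-\cA y}{(x+\eta\cA x)-(y+\eta\cA y)}\ge\beta\|\cA x-\cA y\|^2 ,
\end{equation}
which is the cocoercivity of $\cA_\eta$. Hence $\cA_\eta$ is maximally monotone, and its zero set, which equals $\zer\cA$, is closed and convex. Let $(x,u)$ satisfy the last inequality of Definition \ref{def:com}, and choose $y$ with $y+\eta\cA y=x+\eta u$. Then $\beta\|u-\cA y\|^2\le0$, so $(x,u)=(y,\cA y)$.
\end{proof}

In particular, $x^*$ is well defined. With $\lambda$ as in \eqref{par}, set
\[
\sigma=\frac\beta{32\eta\Lambda},\qquad m=\Big\lceil\frac2\lambda\ln\frac1{\lambda\sigma}\Big\rceil,\qquad\epsilon_n=\frac2{n+4}.
\]
Let $\mathcal N(\xi,\bar x)$ be the point $y_m$ produced by \eqref{scheme}, started at $\bar x$, for the map $y\mapsto\Lambda^{-1}S(y+\eta\cA y-\xi)$. Given $\xi_0\in\cH$ and $a_{-1}=0$, the Tikhonov scheme is
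\begin{equation}\label{outer}
x_n=\mathcal N(\xi_n,\ \xi_n-\eta a_{n-1}),\qquad a_n=\cA x_n,\qquad\xi_{n+1}=(1-\epsilon_n)(\xi_n-\beta a_n).
\end{equation}
Each step uses at most $2m+1$ values of $\cA$, and no resolvent.

\begin{theorem}\label{thm:outer}
Under $(H)$, the sequence $(x_n)$ generated by \eqref{outer} converges strongly to $x^*$. With $M=\max\{\|\xi_0-x^*\|,\|x^*\|\}$,
\[
\|\cA x_n\|\le\frac{12M}{\beta(n+3)}\qquad\forall n\ge0 .
\]
\end{theorem}

\begin{proof}
Put $g_n=\beta a_n$, $t_n=\xi_n-g_n$ and $d_n=x_n+\eta a_n-\xi_n$.

\emph{Step 1: the inner error.} The starting point $\bar x=\xi_n-\eta a_{n-1}$ satisfies $x_n-\bar x=d_n-\eta\Delta a_n$. By \eqref{rate} and the choice of $m$,
\[
\|d_n\|\le\sigma\|\bar x+\eta\cA\bar x-\xi_n\|\le\sigma\big(\|d_n\|+\Lambda\|x_n-\bar x\|\big)\le2\sigma\Lambda\|d_n\|+\sigma\Lambda\eta\|\Delta a_n\| .
\]
Since $2\sigma\Lambda\le1/2$, it follows that
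\begin{equation}\label{err}
16\|d_n\|\le\|\Delta g_n\| .
\end{equation}
We shall twice use the following fact. If $\ip g{\xi+d}\ge\|g\|^2$ and $16\|d\|\le\|g\|+\|g'\|$, then
\begin{equation}\label{elem}
\|\xi-g\|^2+\tfrac12\|g\|^2\le\|\xi\|^2+\tfrac18\|g'\|^2 .
\end{equation}
Indeed, $\|\xi-g\|^2\le\|\xi\|^2-\|g\|^2+2\|g\|\|d\|$ and $2\|g\|\|d\|\le\frac3{16}\|g\|^2+\frac1{16}\|g'\|^2$. Note also that $\frac18\le\frac12(1-\epsilon_n)^2$.

\emph{Step 2: boundedness.} Let $E_n=\|t_n-x^*\|^2+\frac12\|g_n\|^2$. By \eqref{coco}, $\ip{g_n}{\xi_n-x^*+d_n}\ge\|g_n\|^2$. Hence \eqref{err} and \eqref{elem} give $E_0\le M^2$ and
\begin{equation}\label{En}
E_{n+1}\le\|(1-\epsilon_n)(t_n-x^*)-\epsilon_nx^*\|^2+\tfrac12(1-\epsilon_n)^2\|g_n\|^2 .
\end{equation}
The triangle inequality in $\cH\times\cH$ yields $\sqrt{E_{n+1}}\le(1-\epsilon_n)\sqrt{E_n}+\epsilon_nM$. Thus $E_n\le M^2$ and $\|t_n\|\le2M$ for all $n$.

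\emph{Step 3: the rate.} For $n\ge1$, let $W_n=\|\Delta t_n\|^2+\frac12\|\Delta g_n\|^2$. By \eqref{coco} and \eqref{err}, we may apply \eqref{elem} with
\[
(g,g',\xi,d)=(\Delta g_{n+1},\Delta g_n,\Delta\xi_{n+1},\Delta d_{n+1}).
\]
Since $\Delta\xi_{n+1}=(1-\epsilon_n)\Delta t_n+(\epsilon_{n-1}-\epsilon_n)t_{n-1}$, we obtain
\[
\sqrt{W_{n+1}}\le\frac{n+2}{n+4}\sqrt{W_n}+\frac{4M}{(n+3)(n+4)} .
\]
As $\sqrt{W_1}\le\sqrt{E_0}+\sqrt{E_1}\le2M$, induction gives $\sqrt{W_n}\le8M/(n+3)$. Now $g_n=-\Delta t_n-\epsilon_{n-1}t_{n-1}$, so $\|g_n\|\le12M/(n+3)$ for $n\ge1$. For $n=0$ this bound follows from $E_0\le M^2$.

\emph{Step 4: strong convergence.} We have $d_n\to0$ and $\cA_\eta(\xi_n+d_n)=a_n\to0$. Since $\cA_\eta$ is maximally monotone, every weak cluster point of the bounded sequence $(\xi_n)$ lies in $\zer\cA$. As $x^*$ is the projection of $0$ onto this set, $\limsup\ip{x^*}{x^*-\xi_n}\le0$. Using $\|a+b\|^2\le\|a\|^2+2\ip b{a+b}$ in \eqref{En}, we find
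\[
E_{n+1}\le(1-\epsilon_n)E_n+2\epsilon_n\ip{x^*}{x^*-\xi_{n+1}} .
\]
By Lemma \ref{lem:xu}, $E_n\to0$. Therefore $x_n=t_n+g_n+d_n-\eta a_n\to x^*$.
\end{proof}

\section{Lower bounds}\label{S5}

A \emph{deterministic method with $N$ evaluations} chooses $N$ query points and then an output $\hat x$. Each of these points is an arbitrary function of the operator values received before it. The method may know all the parameters of the class.

Let $\nu$ be a probability measure, invariant under conjugation, whose support is an infinite compact subset of $\mathbb C\setminus\{0\}$. Consider the real Hilbert space
\[
\mathcal K=\{\chi\in L^2(\nu):\chi(\bar z)=\overline{\chi(z)}\}.
\]
Let $e_0$ be the constant function $1$, and let $J$ be multiplication by $z$. The symmetric and skew parts of $J$ are multiplication by $\operatorname{Re}z$ and by $i\operatorname{Im}z$. For $a\in\mathbb R$ and a linear isometry $T:\mathcal K\to\cH$, put
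\[
F_{T,a}\,x=T(JT^*x-e_0)+a(x-TT^*x).
\]
Note that $\|F_{T,a}0\|=1$.

\begin{lemma}\label{lem:resist}
Let $\cH_0$ be an infinite-dimensional closed subspace of $\cH$, and let $a\in\mathbb R$. For every deterministic method with $N$ evaluations, there are a linear isometry $T:\mathcal K\to\cH_0$ and a polynomial $Q$, with $\deg Q\le N$ and $Q(0)=1$, such that the output on $F_{T,a}$ satisfies
\[
\|F_{T,a}\hat x\|^2\ge\int|Q|^2d\nu .
\]
\end{lemma}

\begin{proof}
Orthonormalize $1,z,\dots,z^N$ into $e_0,\dots,e_N$, and complete these to an orthonormal basis $(e_j)$ of $\mathcal K$. Call the queries $y_1,\dots,y_N$, and put $y_{N+1}=\hat x$. When $y_k$ is announced, choose a unit vector $Te_{k-1}\in\cH_0$ orthogonal to $y_1,\dots,y_k$ and to $Te_0,\dots,Te_{k-2}$. At the end, choose the remaining $Te_j\in\cH_0$ orthonormal, and orthogonal to all these vectors.

Then $T^*y_k\in\operatorname{span}\{e_0,\dots,e_{k-2}\}$, so $JT^*y_k-e_0\in\operatorname{span}\{e_0,\dots,e_{k-1}\}$. The value $F_{T,a}y_k$ thus depends only on vectors already chosen, and the construction is consistent. Finally, $T^*\hat x$ is a polynomial of degree less than $N$. Take $Q=e_0-JT^*\hat x$.
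\end{proof}

\begin{theorem}\label{thm:lower}
Let $\dim\cH=\infty$, $\kappa>1$, $0\le\vartheta<\pi/2$ and $p=\pi/(\pi-2\vartheta)$. For every deterministic method with $N$ evaluations, there is an affine $F\in\cG(\kappa,\vartheta)$ with $\|F0\|=1$ and
\[
\|F\hat x\|\ge\Big(\frac{\kappa^p-1}{\kappa^p+1}\Big)^{N/2}.
\]
\end{theorem}

\begin{proof}
Put $\zeta_0=(\kappa^p-1)/(\kappa^p+1)$, $\alpha=2/p$ and
\[
\psi(\zeta)=(1+\zeta_0)^{-\alpha}(1-\zeta_0/\zeta)(1-\zeta_0\zeta)^{\alpha-1}.
\]
On the unit circle, $1-\zeta_0/\zeta$ is the conjugate of $1-\zeta_0\zeta$. There we therefore have
\[
\kappa^{-2}\le|\psi|\le1,\qquad|\arg\psi|\le(2-\alpha)\pi/2=2\vartheta .
\]
Let $\zeta$ have the Poisson kernel at $\zeta_0$ as its density on the circle. Let $\nu$ be the law of $\pm\sqrt{\psi(\zeta)}$, with an independent uniform sign. On its support, $\kappa^{-1}\le|z|\le1$ and $|\operatorname{Im}z|\le\sin\vartheta\,|z|$. Hence $F=F_{T,1}$ belongs to $\cG(\kappa,\vartheta)$, with $\nabla f$ the symmetric part of $F-F0$.

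Take $T$ and $Q$ from Lemma \ref{lem:resist}. Write the even part of $Q$ as $Q_0(z^2)$, and let $n=\lfloor N/2\rfloor$. The function $\zeta^nQ_0(\psi(\zeta))$ is holomorphic near the closed unit disc, and equals $\zeta_0^n$ at $\zeta_0$. By the Poisson formula and the Cauchy--Schwarz inequality,
\[
\int|Q|^2d\nu\ge\mathbb E\,|\zeta^nQ_0(\psi(\zeta))|^2\ge\zeta_0^{2n}\ge\zeta_0^N .\qedhere
\]
\end{proof}

Since $\ln(1/\zeta_0)\le2/(\kappa^p-1)$, reaching $\|F\hat x\|\le\varepsilon$ requires $N\ge(\kappa^p-1)\ln(1/\varepsilon)$. In particular, the exponent of $\kappa$ must tend to infinity as $\vartheta\to\pi/2$.

\section{Particular cases}\label{S6}

For $\rho<0$, $L>0$ and $\ell\ge0$, let $\mathcal C(\rho,L,\ell)$ be the class of $L$-Lipschitz, $\rho$-comonotone operators $\cA:\cH\to\cH$ that have a zero and admit a decomposition
\[
\cA=S\nabla g+\mathcal E,
\]
with $g$ Fr\'echet differentiable and $\mathcal E$ an $\ell$-Lipschitz map. Only the sum can be evaluated.

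\begin{theorem}\label{thm:threshold}
The following statements hold.
\begin{itemize}
\item[i)] Suppose that $|\rho|\min\{L,2\ell\}<1$. Then every $\cA\in\mathcal C(\rho,L,\ell)$ satisfies $(H)$, with parameters depending only on $(\rho,L,\ell)$. The scheme \eqref{outer} with $\xi_0=0$ converges strongly to $x^*$. After $N\ge2m+1$ evaluations, its last completed iterate $\hat x$ satisfies
\[
\|\cA\hat x\|\le\frac{12(2m+1)}\beta\cdot\frac{\|x^*\|}N .
\]
When $2|\rho|\ell<1$, one can take $\beta=|\rho|$, $\kappa=1+2|\rho|L$ and
\[
m\le C\kappa^{\pi/\arccos(2|\rho|\ell)}\ln(2\kappa),
\]
where $C$ depends only on $|\rho|\ell$.
\item[ii)] Suppose that $|\rho|\min\{L,2\ell\}\ge1$ and $\dim\cH=\infty$. For every $N$ and every deterministic method with $N$ evaluations, there is an affine $\cA\in\mathcal C(\rho,L,\ell)$ with
\[
\|\cA\hat x\|\ge\|\cA0\|\ge\frac{\|x^*\|}{2|\rho|}>0 .
\]
\end{itemize}
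\end{theorem}

\begin{proof}
$i)$: Let $2|\rho|\ell<1$. Take $\eta=2|\rho|$ and $h=Id+\eta\cA$. Comonotonicity gives
\[
\|hx-hy\|^2=\|x-y\|^2+2\eta\big(\ip{\cA x-\cA y}{x-y}-\rho\|\cA x-\cA y\|^2\big)\ge\|x-y\|^2 .
\]
The map $Sh$ differs from the gradient of $\frac12\ip{Sx}x+\eta g(x)$ by $\eta S\mathcal E$, and
\[
\eta\|\mathcal Ex-\mathcal Ey\|\le2|\rho|\ell\,\|hx-hy\| .
\]
So $(H)$ holds with $\kappa=\Lambda$ and $\sin\vartheta=2|\rho|\ell$. In this case $2p=\pi/\arccos(2|\rho|\ell)$ and $\sigma=1/(64\kappa)$, which gives the bound on $m$.

If instead $|\rho|L<1$, take $\eta\in(|\rho|,1/L)$. Then $S(Id+\eta\cA)$ satisfies \eqref{rel} with the function $\frac12\ip{Sx}x$ and $\mu=1-\eta L$, and Proposition \ref{prop:rel} gives $(H)$.

In both cases Theorem \ref{thm:outer} applies, and the last completed index $n$ satisfies $n+3\ge N/(2m+1)$.

$ii)$: Put $r=1/(2|\rho|)$. Let $\Gamma$ be the closed curve of points of $\mathbb C$ at distance $r$ from the segment $[-r,0]$. On $\Gamma$,
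\[
r\le|z|\le2r\le L,\qquad|\operatorname{Im}z|\le r\le\ell,\qquad|z+r|\ge r .
\]
The last inequality means that $\operatorname{Re}z\ge\rho|z|^2$. Let $\nu$ be the harmonic measure of $\Gamma$ at the interior point $0$, and let $\cH_0$ be an infinite-dimensional eigenspace of $S$. Take $T$ and $Q$ from Lemma \ref{lem:resist} with $a=0$, and set $\cA=F_{T,0}$.

This operator is $L$-Lipschitz and $\rho$-comonotone. The skew part $\mathcal E$ of its linear part has norm at most $\ell$. The remainder $\cA-\mathcal E$ is a gradient with values in $\cH_0$, where $S=\pm Id$, so it has the form $S\nabla g$. Moreover, $x^*=TJ^{-1}e_0$, and $0<\|x^*\|\le1/r$. Since $\int Q\,d\nu=Q(0)=1$, Lemma \ref{lem:resist} gives $\|\cA\hat x\|\ge1=\|\cA0\|$.
\end{proof}

\begin{remark}
The range $|\rho|L<1$ is known from \cite{AKW}, with a much better dependence on $1-|\rho|L$. It is included to make the criterion complete. For $\ell>0$, the class contains $\frac12\min\{L,\ell\}(Id-B)$ for every nonexpansive $B$ with a fixed point. By the $\Omega(1/N)$ residual lower bound of Park and Ryu \cite{PR} for such maps, no deterministic dimension-free method improves the order $1/N$ in $i)$.
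\end{remark}

\begin{example}[General-sum games]
Two players with differentiable losses $\varphi_1,\varphi_2$ on $\cH_1\times\cH_2$ generate the operator
\[
\cA=(\nabla_1\varphi_1,\nabla_2\varphi_2)=\operatorname{diag}(Id,-Id)\,\nabla\frac{\varphi_1-\varphi_2}2+\nabla\frac{\varphi_1+\varphi_2}2 .
\]
Suppose that $\cA$ is Lipschitz, $\rho$-comonotone, and has a zero. Theorem \ref{thm:threshold} $i)$ applies as soon as one of $\nabla(\varphi_1+\varphi_2)$ and $\nabla(\varphi_1-\varphi_2)$ has Lipschitz constant less than $1/|\rho|$. The constant of the other may be arbitrarily large.
\end{example}

\section{Illustration}\label{S7}

The last example shows that the fractional correction cannot simply be dropped.

\begin{example}\label{ex}
Identify $\mathbb R^5$ with $\mathbb R^3\times\mathbb C$, fix $\vartheta\in(\pi/4,\pi/2)$, and let
\[
\cA=\operatorname{diag}(1,0,-1)\oplus\tfrac12(e^{i\vartheta}-1).
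\]
The first block is the test problem of \cite{THF}. The map $Id+2\cA=\operatorname{diag}(3,1,-1)\oplus e^{i\vartheta}$ does not decrease distances, so $\cA$ is $(-1)$-comonotone. Here $|\rho|L=1$, while the skew part of $\cA$ has norm $\ell=\frac12\sin\vartheta<\frac12$. Hence Theorem \ref{thm:threshold} $i)$ applies with $S=Id$ and $\eta=2$.

Now run \eqref{scheme} on $F=\frac13(Id+2\cA)$ with $\gamma=0$ and a step $s>0$. With $a=se^{i\vartheta}/3$, the complex block evolves by
\[
x_{k+1}=x_k-aw_k,\qquad w_{k+1}=a(x_k+w_k).
\]
Its characteristic polynomial $(\mu-1)(\mu-a)+a^2$ has a root $\mu=1-a^2+O(s^3)$. Since $\cos2\vartheta<0$, we have $|\mu|>1$ for all sufficiently small $s$. The uncorrected iteration is then unstable, whereas the iteration with the parameters \eqref{par} converges linearly.
\end{example}

\end{document}
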